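\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\EXAMPLE}[1]{%
  \begin{center}\fbox{\begin{minipage}{0.95\textwidth}{\sf{}#1}\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\GG{\mathbb{G}}
\def\OO{\mathcal{O}}
\def\Lc{\mathcal{L}}
\def\Kc{\mathcal{K}}
\def\Yc{\mathcal{Y}}
\def\Zc{\mathcal{Z}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\RHom}{RHom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hilb}{Hilb}
\DeclareMathOperator{\Eu}{Eu}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator*{\Res}{Res}

\title{The growth of the number of symmetric tensor decompositions}
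\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When $n+1$ divides $\binom{n+d}{n}$, a general complex symmetric tensor of order $d$ and dimension $n+1$ has a finite number $N(n,d)$ of decompositions into $r=\binom{n+d}{n}/(n+1)$ terms of rank one. We study the growth of this number as $d$ tends to infinity through such orders.

For every fixed $n\ge2$, we prove that $N(n,d)^{1/r}$ converges to a finite constant $\kappa_n>1$. The number of minimal decompositions is thus exponential in the number of entries of the tensor.

For ternary forms we find $\kappa_2=2$ and, more precisely,
$$N(2,d)\sim 3^5\cdot 2^{r}\,(\sqrt3-1)^{3d+18},$$
with an exponentially small relative error. The proof degenerates the set of decompositions to a moduli space of sheaves of rank two, expresses the count by theta functions, and turns it into an integral dominated by one cusp.

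These numbers are the algebraic degrees, at the generic rank, of the Hankel extension problem of Brachat, Comon, Mourrain and Tsigaridas.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Moments and cumulants of random vectors are symmetric tensors. In Statistics and Signal Processing, the parameters of a model are often read from a decomposition of such a tensor into terms of rank one. Algebraically, one writes a form of degree $d$ in $n+1$ variables as a sum of $d^{\mathrm{th}}$ powers of linear forms.

Brachat, Comon, Mourrain and Tsigaridas \cite{BCMT} reduced this problem to the completion of a Hankel matrix. Their method is designed to reach the generic rank, where the missing entries are found by solving a polynomial system. They ask for the complexity of their algorithm. The basic invariant of this step is the number of solutions that it has to choose from, that is, the number of minimal decompositions.

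Call $d$ \emph{perfect} if $r=\binom{n+d}{n}/(n+1)$ is an integer, and let $N(n,d)$ be the number of decompositions of a general form into $r$ powers. The theorem of Alexander and Hirschowitz \cite{AH95} decides when $N(n,d)\ge1$, and that of Galuppi and Mella \cite{GM} decides when $N(n,d)\geq 2$. Much less is known about the size of this number. For ternary forms of degree $5$, $7$ and $8$ it equals $1$, $5$ and $16$, by results of Hilbert, of Dixon and Stuart, and of Mukai; see \cite{RS}. Numerical continuation gave $320$ and $2016$ in degrees $10$ and $11$ \cite{HOOS}. Tangential projections \cite{CR} lead to the quadratic lower bound $(d-2)(d-4)/3$ for ternary forms \cite[Remark 2.3]{HOOS}.

Our purpose is to find the true order of growth. We prove that for fixed $n\ge2$, as $d\to\infty$ through perfect degrees,
\begin{equation}\label{eq:A}
N(n,d)=\kappa_n^{\,r+o(r)},\qquad 1<\kappa_n\le 3\,(n+1)!
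\end{equation}
(Theorem \ref{th:A}). For ternary forms, where the perfect degrees are those not divisible by $3$, we prove
\begin{equation}\label{eq:B}
N(2,d)=3^5\cdot2^{r}\,(\sqrt3-1)^{3d+18}\,\bigl(1+O(\exp(-cd))\bigr)
\end{equation}
for some $c>0$ (Theorem \ref{th:B}). The main term is already accurate in the known cases:
$$
\begin{array}{c|ccccc}
d&5&7&8&10&11\\ \hline
N(2,d)\text{, from \cite{RS,HOOS}}&1&5&16&320&2016\\
\text{main term of \eqref{eq:B}}&1.05&5.19&16.28&320.8&2013.7
\end{array}
$$

The proof of \eqref{eq:A} cuts the set of exponents into pieces. Degenerations of this kind were used for secant varieties by Sturmfels and Sullivant \cite{SS} and by Draisma \cite{Dr}. Here almost all the pieces are smaller copies of the original problem.

The proof of \eqref{eq:B} is longer. The natural candidate for $N(2,d)$ is a Segre number of the Hilbert scheme of points, given by Lehn's formula \cite{Le,Vo,MOP}. It is not the answer, because of configurations with many points on a curve of low degree: for quintics it equals $-741$. We use instead a moduli space of oriented pairs. Such spaces are due to Okonek, Schmitt and Teleman \cite{OST}, and localization on them is the method of Mochizuki \cite{Mo}. The resulting integrals are evaluated with a theorem of G\"ottsche, Nakajima and Yoshioka \cite{GNY}. This gives a finite sum whose terms cancel almost completely. We remove the cancellation by an argument modelled on the $u$-plane integral of Moore and Witten \cite{MW}, with a kernel taken from Zwegers \cite{Zw}.

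Section \ref{sec:form} gives the formulations of the problem that we need. Section \ref{sec:split} proves \eqref{eq:A}. Sections \ref{sec:sheaves}, \ref{sec:theta} and \ref{sec:asym} are independent of it, and carry out the three steps of the proof of \eqref{eq:B}. Section \ref{sec:ex} contains examples, and the appendix a numerical inequality.

\subsection{The binary case}
For $n=1$ the perfect degrees are $d=2r-1$. Sylvester's method attaches to a general binary form an $r\times(r+1)$ Hankel matrix of rank $r$. Its kernel is spanned by one polynomial, whose roots give the decomposition. Thus $N(1,d)=1$, and the completion of the Hankel matrix is a rational function of the data. By \eqref{eq:A}, this is the only dimension without exponential growth.

\subsection{Notation and preliminaries}
We work over $\CC$. The length of a finite scheme $Z$ is $|Z|$, and its ideal sheaf is $I_Z$. The Hilbert scheme of $j$ points of $\PP^2$ is $\Hilb^j$.

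For $v\in\CC$ and $\operatorname{Im}\tau>0$, put $\zeta=\exp(2\pi iv)$ and $q=\exp(2\pi i\tau)$. Let $\eta=q^{1/24}\prod_{j\ge1}(1-q^j)$, and let $E_2,E_4,E_6$ be the Eisenstein series with constant term $1$. A prime on a function of $(v,\tau)$ denotes $\zeta\,\partial/\partial\zeta$. We set
$$
\sigma(v)=(\zeta^{-1/2}-\zeta^{1/2})\prod_{j\ge1}\frac{(1-\zeta q^j)(1-q^j/\zeta)}{(1-q^j)^2},\qquad
\psi=\frac{\sigma(2v)}{\sigma(v)},\qquad
\wp=\frac{E_2}{12}-(\log\sigma)''.
$$
The following identities are classical:
\begin{equation}\label{eq:wp}
\wp'^2=4\wp^3-\frac{E_4}{12}\wp+\frac{E_6}{216},\qquad
\wp''=6\wp^2-\frac{E_4}{24},\qquad \wp'=\frac{\psi}{\sigma^3},
\end{equation}
\begin{equation}\label{eq:wp2}
\wp''=\frac{\zeta(1+4\zeta+\zeta^2)}{(1-\zeta)^4}+\sum_{j\ge1}\frac{j^3q^j(\zeta^j+\zeta^{-j})}{1-q^j}.
\end{equation}

\section{Problem formulations}\label{sec:form}

\subsection{Polynomial decomposition}
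Let $d$ be perfect. A decomposition of $f$ is an unordered family $\{l_1^d,\dots,l_r^d\}$ of powers of linear forms with sum $f$. The equation $\sum l_i^d=f$ is a square system of $(n+1)r$ equations of degree $d$. For general $f$, each decomposition gives $r!\,d^r$ isolated solutions. Since $r!\ge(r/3)^r$ and $r\ge d^n/(n+1)!$, B\'ezout's theorem gives
\begin{equation}\label{eq:bezout}
N(n,d)\le d^{nr}/r!\le\bigl(3\,(n+1)!\bigr)^r.
\end{equation}

\subsection{Decomposition using duality}
By apolarity, $f$ corresponds to a linear form $f^*$ on the polynomials of degree at most $d$ in $n$ variables. Let $c_\alpha$ be its values on the monomials. The decompositions of a general $f$ are the unordered solutions of
\begin{equation}\label{eq:moments}
\sum_{i}\lambda_i\,z_i^{\alpha}=c_\alpha,\qquad(\lambda_i,z_i)\in(\CC^*)^{n+1},
\end{equation}
where $1\le i\le r$ and $\alpha\in\NN^n$, $|\alpha|\le d$. Equivalently, they are the extensions $\Lambda$ of $f^*$ to all polynomials whose Hankel operator has rank $r$ and radical kernel \cite[\S\S3--4]{BCMT}. The unknown entries of the Hankel matrix are the sums \eqref{eq:moments} with $|\alpha|>d$.

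\begin{proposition}\label{prop:degree}
Let $d$ be perfect, with $N(n,d)\geq1$. The unknown entries of one such extension generate a field of degree $N(n,d)$ over $\CC(c_\alpha:|\alpha|\le d)$.
\end{proposition}
\begin{proof}
The variety of unordered $r$-tuples $\{(\lambda_i,z_i)\}$ is irreducible. The sums \eqref{eq:moments}, for all $\alpha\in\NN^n$, separate its general points, so they generate its function field. Its map to the space of the $(c_\alpha)_{|\alpha|\le d}$ has degree $N(n,d)$.
\end{proof}

\subsection{Secant varieties}
Let $P\subset\ZZ^n$ have $(n+1)s$ elements. We denote by $\nu(P)$ the number of unordered solutions of \eqref{eq:moments}, with $s$ terms and $\alpha\in P$, for general $c$. We put $\nu(\emptyset)=1$. This number is invariant under affine automorphisms of $\ZZ^n$.

By Terracini's lemma, $\nu(P)\ge1$ if and only if $s$ general double points impose independent conditions on the span of the monomials of $P$. In other words, the corresponding secant variety fills its ambient space. We use the following known results.

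\begin{theorem}\label{th:known}
Let $n\ge2$.
\begin{enumerate}
\item \cite{AH95,GM} If $d\ge6$ is perfect, then $N(n,d)\ge2$.
\item \cite{GO} The Segre--Veronese embedding of a product of two projective spaces has no defective secant variety if both degrees are at least $3$.
\item \cite{AH00} Let $\mathcal A,\mathcal B$ be line bundles on a projective variety, with $\mathcal A$ ample. For all large $j$, the restriction of $H^0(\mathcal A^{j}\otimes \mathcal B)$ to a general union of any number of double points has maximal rank.
\end{enumerate}
\end{theorem}

\section{Splitting the moment problem}\label{sec:split}

In this section $n\ge2$ is fixed.

\begin{lemma}\label{lem:split}
Suppose that finitely many hyperplanes avoiding $P$ cut it into cells $P_i$, each of cardinality divisible by $n+1$. Then $\nu(P)\ge\prod_i\nu(P_i)$.
\end{lemma}
\begin{proof}
By induction it suffices to treat one hyperplane. Choose an affine function $g$ with integer coefficients, negative on $P_1$ and positive on $P_2$. Divide the terms of \eqref{eq:moments} into two groups, of sizes $|P_1|/(n+1)$ and $|P_2|/(n+1)$, with sums $m_1(\alpha)$ and $m_2(\alpha)$.

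In the second group, replace $\lambda z^\alpha$ by $\epsilon^{-g(\alpha)}\lambda z^\alpha$. This is a translation of the torus $(\CC^*)^{n+1}$. For $\alpha\in P_2$, replace $c_\alpha$ by $\epsilon^{-g(\alpha)}c_\alpha$. The system becomes
$$
m_1(\alpha)+\epsilon^{|g(\alpha)|}m_2(\alpha)=c_\alpha\quad(\alpha\in P_1),\qquad
\epsilon^{|g(\alpha)|}m_1(\alpha)+m_2(\alpha)=c_\alpha\quad(\alpha\in P_2).
$$
For $\epsilon=0$ and general $c$, it has $\nu(P_1)\nu(P_2)$ solutions up to permutations within the groups, all with invertible Jacobian. They persist for small $\epsilon\neq0$.

In the original coordinates, the first group stays in a compact subset of the torus as $\epsilon\to0$, while the second leaves every compact subset. The solutions therefore remain distinct as unordered families. Since their Jacobians are invertible, they also persist when the right-hand side is made general.
\end{proof}

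\begin{proposition}\label{prop:tile}
Let $a\ge2(n+1)!$ be a multiple of $(n+1)!$. Then $a-1,\dots,a-n$ are perfect. If $d$ is perfect and $t=\lfloor(d+n)/a\rfloor-1\ge1$, then
$$
N(n,d)\ge\Bigl(\min_{1\le s\le n}N(n,a-s)\Bigr)^{t^n}.
$$
\end{proposition}
\begin{proof}
For $1\le s\le n$, the number $n!\binom{a-s+n}{n}$ is a product of consecutive integers, one of which is $a$. This proves the first claim.

Let $\Delta_j(b)=\{y\in\ZZ^j:0\le y_1<\dots<y_j<b\}$. The substitution $y_i=\alpha_1+\dots+\alpha_i+i-1$ identifies this set with the exponents of degree at most $b-j$ in $j$ variables. Thus $N(n,d)=\nu(\Delta_n(d+n))$.

Write $d+n=ta+b$, so that $b\geq a$. The hyperplanes $y_i=ta-\frac12$ cut $\Delta_n(d+n)$ into translates of the sets $\Delta_j(ta)\times\Delta_{n-j}(b)$, for $0\le j\le n$. For $j\ge1$, the number $\binom{ta}{j}=\frac{ta}{j}\binom{ta-1}{j-1}$ is divisible by $n+1$. As $d$ is perfect, the cardinality of the cell $j=0$ is also divisible by $n+1$. The cells with $j<n$ have $\nu\ge1$, by Theorem \ref{th:known}(1) and (2). Lemma \ref{lem:split} gives $N(n,d)\ge\nu(\Delta_n(ta))$.

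Now cut $\ZZ^n$ by all the hyperplanes $y_i\in a\ZZ-\frac12$ and $y_j-y_i\in a\ZZ+\frac12$, with $i<j$. The set $\Delta_n(ta)$ is a union of complete cells. Write $y_i=ak_i+w_i$ with $0\le w_i<a$. A cell is specified by the $k_i$ and by a chain
$$0\le w_{\pi(1)}\le\dots\le w_{\pi(n)}\le a-1,$$
in which $w_{\pi(i)}<w_{\pi(i+1)}$ is required whenever $\pi(i)<\pi(i+1)$. It is therefore equivalent to the set of exponents of degree at most $a-s$, for some $1\le s\le n$.

The number of cells in $\Delta_n(ta)$ does not depend on $a$. Comparing cardinalities as $a\to\infty$ shows that it is $t^n$. We conclude by Lemma \ref{lem:split}.
\end{proof}

\begin{theorem}\label{th:A}
Let $n\ge2$. As $d\to\infty$ through perfect degrees, $N(n,d)^{1/r}$ converges to a limit $\kappa_n$, with $1<\kappa_n\le3\,(n+1)!$.
\end{theorem}
\begin{proof}
Let $\rho_-$ and $\rho_+$ be the lower and upper limits of $d^{-n}\log N(n,d)$. By \eqref{eq:bezout}, $\rho_+$ is finite. Proposition \ref{prop:tile} gives, for each $a$ allowed there,
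\begin{equation}\label{eq:fekete}
\rho_-\ge a^{-n}\min_{1\le s\le n}\log N(n,a-s).
\end{equation}
In particular $\rho_->0$, by Theorem \ref{th:known}(1).

Fix an integer $p\ge1$. For a large perfect $d$, put $j=\lfloor d/p\rfloor$, and let $a$ be the least multiple of $(n+1)!$ exceeding $(p+1)j$. For $1\le s\le n$, consider
$$P=\{\alpha\in\NN^n:\ d<|\alpha|\le a-s\}.$$
Its cardinality is divisible by $n+1$. Its monomials form a basis of the sections of $(a-s)H-(d+1)E$ on the blow-up of $\PP^n$ at a point, where $H$ is the hyperplane class and $E$ the exceptional divisor. This class is $j$ times the ample class $(p+1)H-pE$, plus a class from a finite set independent of $d$. By Theorem \ref{th:known}(3), $\nu(P)\ge1$ for large $d$.

Cutting along $|\alpha|=d+\frac12$ now gives $N(n,a-s)\ge N(n,d)$. Since $a/d\to1+1/p$, inequality \eqref{eq:fekete} yields $\rho_-\ge(1+1/p)^{-n}\rho_+$. As $p$ is arbitrary, $\rho_-=\rho_+$. The theorem follows from $r\sim d^n/(n+1)!$ and \eqref{eq:bezout}.
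\end{proof}

\section{Hankel extensions and sheaves of rank two}\label{sec:sheaves}

From now on $n=2$, $d\ge4$ is not divisible by $3$, and $N_d=N(2,d)$. We put
$$\delta=d+3,\qquad\Lc=\OO_{\PP^2}(\delta),\qquad V=H^0(\PP^2,\OO(d)).$$
Then $f^*\in V^*$, $\dim V=3r$ and $4r<\delta^2$.

The pairs $(Z,\Lambda)$, with $Z\in\Hilb^r$ and $\Lambda\in H^0(\OO_Z(d))^*$, form a smooth irreducible variety of dimension $3r$. Its natural map to $V^*$ has degree $N_d$, but is not proper. We shall complete it above the line through $f^*$, and compute the degree above $0$.

\subsection{Oriented pairs}
Let $G$ be a torsion-free sheaf of rank two on $\PP^2$, with $c_1=\delta$ and $c_2=r$. By Bogomolov's inequality, $G$ has a unique saturated subsheaf $G_+$ of rank one and degree greater than $\delta/2$.

\begin{definition}
An admissible pair consists of such a sheaf $G$, a section $s$ of $G$ which does not lie in $G_+$, and an isomorphism $o:\det G\to\Lc$.
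\end{definition}

For $s\neq0$, the condition on $s$ is equivalent to the torsion of $G/\OO s$ having degree less than $\delta/2$.

\begin{lemma}\label{lem:pairs}
Admissible pairs form a bounded family and have no non-trivial automorphisms. An admissible pair over the fraction field of a discrete valuation ring extends uniquely over the ring.
\end{lemma}
\begin{proof}
We have $G/G_+=I_{W_1}(e)$ and $G_+=I_{W_2}(\delta-e)$, with $0\le e<\delta/2$ and $|W_1|+|W_2|=r-e(\delta-e)$. This gives boundedness.

An automorphism fixes $s$, so it is trivial on $G/G_+$. It preserves $o$, so it is trivial on $G_+$. Since $s$ and $G_+$ generate $G$ generically, it is the identity.

For the last claim, let $R$ be the local ring of the family of planes at the generic point of its special fibre. Flat extensions of $G$ with torsion-free special fibre correspond bijectively to $R$-lattices in the generic stalk of $G$ \cite{La}. In any such extension, $G_+$ specializes to a subsheaf of degree greater than $\delta/2$.

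Consequently $s$ extends, and satisfies the condition on the special fibre, exactly when the lattice is $Rs\oplus Rs'$ with $s'$ in the generic stalk of $G_+$. The isomorphism $o$ extends exactly when $o(s\wedge s')$ generates $\Lc\otimes R$. One and only one lattice has these two properties.
\end{proof}

\subsection{The degeneration}
Consider the sheaves $E$ with the Chern character of $I_Z\otimes\Lc$, $|Z|=r$, equipped with an isomorphism $\det E\simeq\Lc$. We impose three open conditions: $E$ has no subsheaf of dimension zero, its torsion has degree less than $\delta/2$, and its regularity is at most a fixed bound. We take this bound large enough to allow all the sheaves $I_Z\otimes\Lc$ and all the quotients $G/\OO s$ of admissible pairs.

The derived moduli stack $\mathfrak M$ of these sheaves is quasi-smooth of finite type. Its tangent complex is the trace-free part $\RHom(E,E)_0[1]$. See \cite{STV}, also for the perfect obstruction theories defined by quasi-smooth morphisms.

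Evaluating the sections of a large twist resolves $E$, in families, by two vector bundles whose ranks differ by one. The maximal minors of this resolution define a map $E\to\det E=\Lc$. Let $T$ be the torsion of $E$, let $e$ be its degree, and write $E/T=I_W(\delta-e)$. Then the map $E\to\Lc$ is multiplication by the equation $g$ of the Fitting divisor $C$ of $T$, and $gT=0$.

Let $\Kc$ be the cone of $E\to\Lc$. Since $H^2(E(-3))=\Hom(E,\OO)^*=0$, the complex $\Pi=R\Gamma(\Kc(-3))$ is perfect of amplitude $[-1,0]$ on $\mathfrak M$. Hence $\operatorname{Spec}\operatorname{Sym}\Pi$ is quasi-smooth. By Serre duality, its points are the pairs $(E,\Lambda)$ with $\Lambda\in\Ext^2(\Kc,\OO)$, and there is an exact triangle
\begin{equation}\label{eq:triangle}
\RHom(E,\OO)[1]\longrightarrow\Pi^\vee\longrightarrow V^*.
\end{equation}

On an affine open set $U\subset\PP^2$ we have $\Ext^2_U(\Kc,\OO)=\Ext^1_U(E,\OO)$. Thus $\Lambda$ defines local extensions of $E$ by $\OO$. Let $\mathfrak Y$ be the open substack where all of them are torsion-free. By \eqref{eq:triangle} we have a quasi-smooth map $\pi:\mathfrak Y\to V^*$, with two properties.
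\begin{itemize}
\item Where $E$ is torsion-free, $E=I_Z\otimes\Lc$ and $\Kc=\Lc|_Z$. This open part is the smooth variety of pairs $(Z,\Lambda)$ considered above.
\item The fibre $M=\pi^{-1}(0)$ classifies the torsion-free global extensions $0\to\OO\to G\to E\to0$. These are the admissible pairs.
\end{itemize}

\begin{lemma}\label{lem:general}
At every point of $\mathfrak Y$ we have $|W|\le r-e(\delta-e)$. If $f$ is general, then $E$ is torsion-free at every point of $\pi^{-1}(f^*)$.
\end{lemma}
\begin{proof}
Suppose $e\ge1$. The local extensions restrict to a global section of $\mathcal{E}xt^1(T,\OO)$, which equals $\mathcal{H}om(T,\OO_C(C))$ because $gT=0$. They are torsion-free, so the resulting map $T\to\OO_C(C)$ is injective. Its cokernel has finite length $n_1$. Comparing Chern characters gives $r=e(\delta-e)+n_1+|W|$.

Multiplication by $g$ defines a map $I_W(\delta-2e)\to E$, whose composite with $E\to\Lc$ is $g^2$. The form $\pi(E,\Lambda)$ vanishes on the image of $H^0(E(-3))$ in $V$, hence on $g^2H^0(I_W(d-2e))$. As $g$ and $W$ vary, the linear forms with this property fill a set of dimension at most
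$$
\frac{e(e+3)}2+3\bigl(r-e(\delta-e)\bigr)+3r-\binom{d-2e+2}{2}=3r-\frac{e(2d+9-3e)}{2}.
$$
This is less than $3r$, since $e<\delta/2$.
\end{proof}

\begin{proposition}\label{prop:virtual}
The space $M$ is proper of virtual dimension zero, and $N_d=\deg[M]^{\mathrm{vir}}$.
\end{proposition}
\begin{proof}
Take $f$ general, and let $\Yc\to\mathbb A^1$ be the pull-back of $\pi$ by $t\mapsto tf^*$. By Lemma \ref{lem:general}, $\Yc_1$ consists of $N_d$ points $(Z,\Lambda)$ at which $\pi$ is \'etale. Each of these $Z$ is general, so a curve of degree $e$ contains at most $e(e+3)/2$ of its points.

As a set, $\Yc$ is the union of $M$ and of the $N_d$ sections $t\mapsto(Z,t\Lambda)$. By Lemma \ref{lem:pairs}, its underlying classical stack is an algebraic space, and $M$ is proper.

We claim that each section is closed. It is closed in the open part where $E$ is torsion-free. Suppose that it specializes to a point with $e\ge1$. The composite $E\to\Lc\to\Lc|_Z$ vanishes along the section, hence at that point. Therefore $gI_W\subset I_Z$, and $C$ contains at least $r-|W|\ge e(\delta-e)$ points of $Z$. This is impossible, as $e(\delta-e)>e(e+3)/2$ for $1\le e<\delta/2$.

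Thus $\Yc$ is a finite union of closed subspaces proper over $\mathbb A^1$, so it is itself proper over $\mathbb A^1$. It has a relative perfect obstruction theory, of virtual dimension $2r-\chi(E,\OO)=0$. The virtual degree of its fibres is therefore constant \cite{BF}.
\end{proof}

\subsection{Localization}
On $\PP^2\times\Hilb^{n_1}\times\Hilb^{n_2}$, let $G_1=I_{W_1}(e)$ and $G_2=I_{W_2}(\delta-e)$ be the universal sheaves, twisted by formal line bundles with first Chern classes $x$ and $y$ respectively. We write $\chi$ for the class of $\RHom$ along $\PP^2$, and $\Eu$ for the Euler class. Define
$$
J_e(x,y,z)=\sum_{n_1,n_2\ge0}z^{n_1+n_2}\int_{\Hilb^{n_1}\times\Hilb^{n_2}}\Eu\bigl(\chi(G_1,G_2)+\chi(G_2,G_1)-\chi(\OO,G_1\oplus G_2)\bigr).
$$

\begin{proposition}\label{prop:loc}
We have
$$N_d=\sum_{0\le e<\delta/2}\ \Res_{x=0}\ \Res_{z=0}\ z^{e(\delta-e)-r}J_e(x,1-x,z)\,\dd x\,\frac{\dd z}{z}.$$
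\end{proposition}
\begin{proof}
By \eqref{eq:triangle}, the virtual tangent class of $M$ is
$$1-\chi(E,E)-\chi(E,\OO)=1-\chi(G,G)+\chi(\OO,G).$$
Let $\CC^*$ act on $M$ by scaling $o$. In a fixed family, $\CC^*$ acts on $G$, fixing $s$ and with weight one on $\det G$. So $G=G_1\oplus G_2$, with weights $0$ and $1$, and $s$ is a section of $G_1$. Admissibility means that $G_1$ has degree $e<\delta/2$.

The fixed scheme is therefore a disjoint union, over $e$ and $n_1+n_2=r-e(\delta-e)$, of the incidence schemes
$$\{(C,W_1,W_2):W_1\subset C\}\subset|\OO(e)|\times\Hilb^{n_1}\times\Hilb^{n_2}.$$
On them, $x$ is the hyperplane class of $|\OO(e)|$, and $x+y$ is the equivariant parameter, which we set to $1$.

The incidence scheme is the zero scheme of a section of the vector bundle with fibre $H^0(\OO_{W_1}(e))$, twisted by $x$. The fixed part of the virtual tangent class is the ambient tangent bundle minus this bundle. On a projective scheme the virtual class depends only on the virtual tangent class \cite{Si}, so here it pushes forward to the Euler class of this bundle.

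The moving part is $\chi(\OO,G_2)-\chi(G_1,G_2)-\chi(G_2,G_1)$. Integration over $|\OO(e)|$ amounts to multiplying by $x^{-\chi(\OO(e))}$ and taking the residue at $x=0$. The virtual localization formula \cite{GP,CKL} now gives the result.
\end{proof}

\section{Evaluation by theta functions}\label{sec:theta}

Let $\Zc(\varepsilon_1,\varepsilon_2;x,y;z)$ be the instanton part of Nekrasov's partition function, in rank two with one fundamental matter \cite[(3.3)]{GNY}. Our $z,x,y$ are the $\Lambda^3,m-a,m+a$ of that paper. Thus $\Zc$ is a sum over the pairs $(I_1,I_2)$ of monomial ideals of finite colength on $\CC^2$, on which a torus acts with tangent weights $\varepsilon_1,\varepsilon_2$. A pair of total colength $j$ contributes $z^j\Eu(\mathcal V)/\Eu(\mathcal T)$. Here $\mathcal V=\OO/I_1\oplus\OO/I_2$, with the summands twisted by $x-(\varepsilon_1+\varepsilon_2)/2$ and $y-(\varepsilon_1+\varepsilon_2)/2$, and $\mathcal T$ is the tangent space to the moduli space of framed sheaves.

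Put $m=x+y$ and $w=y-x$. Subscripts $x,y$ denote partial derivatives. The following results are from \cite[\S\S3.2, 5, 6]{GNY}; we have written out their elementary perturbative factors. Item (4) is the limit of the blow-up formula \cite[Theorem 2.1]{NY}.

\begin{theorem}[G\"ottsche, Nakajima, Yoshioka]\label{th:GNY}
There are series $F=-zm/w^2+\cdots$, $A$ and $B$ in $z\,\QQ[x,y,w^{-1}][[z]]$ such that, up to terms of order three in $\varepsilon_1,\varepsilon_2$,
$$\varepsilon_1\varepsilon_2\log\Zc=F+\varepsilon_1\varepsilon_2A+\tfrac13(\varepsilon_1^2+\varepsilon_2^2)B.$$
Define
$$
\bar\zeta=\frac{zx}{w^4}\exp(F_{xy}-F_{xx}),\quad\zeta=\frac{zy}{w^4}\exp(F_{xy}-F_{yy}),\quad q=\zeta\bar\zeta,\quad
u=\frac{w^2}4-z\partial_zF,\quad\varpi=u_y-u_x,
$$
where the bar is only a label. Then:
\begin{enumerate}
\item $\varpi^4E_4/12=\frac43u^2-2mz$ and $\varpi^6E_6/216=\frac8{27}u^3-\frac23umz+z^2$;
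\item $(z\partial_z)^2F=\varpi^2E_2/12-u/3$;
\item $\exp(2A)=\varpi/w$ and $\exp(8B)=\varpi^{12}\eta^{24}/(z^2xyw^4)$;
\item for some series $b$ independent of $t$,
$$
\exp\Bigl(A-B-\frac{F_{xx}+2F_{xy}+F_{yy}}8+bt-\frac{t^2}2(z\partial_z)^2F\Bigr)\sum_{j\in\ZZ}(-\zeta)^jq^{j(j-1)/2}\exp(j\varpi t)=1+O(t^3).
$$
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:change}
With $\sigma$ and $\wp$ evaluated at this $(\zeta,q)$, we have
\begin{equation}\label{eq:change}
\exp F_{xy}=\zeta\Bigl(\frac{w\sigma}{\varpi}\Bigr)^2,\qquad z=\varpi^3\wp',\qquad m=\varpi\,\frac{\wp''}{\wp'}.
\end{equation}
On the locus $m=1$,
\begin{equation}\label{eq:jac}
\dd x\wedge\frac{\dd z}z=\frac{\eta^{24}}{\wp''^2}\,\frac{\dd q}{q}\wedge\frac{\dd\zeta}\zeta.
\end{equation}
\end{lemma}
\begin{proof}
By the triple product identity, the sum in (4) is $q^{-1/8}\eta^3\zeta^{1/2}\sigma$, evaluated at $\zeta\exp(\varpi t)$ in place of $\zeta$. By (3),
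$$\exp(A-B)=(w/\varpi)\,q^{1/8}\eta^{-3}\exp\bigl((F_{xx}-2F_{xy}+F_{yy})/8\bigr).$$
Setting $t=0$ in (4) gives the first identity.

The coefficient of $t^2$ in the logarithm of (4) gives $\varpi^2(\log\sigma)''=(z\partial_z)^2F$. By (2), this means $\varpi^2\wp=u/3$. Substituting this and (1) in \eqref{eq:wp}, we get $\varpi^6\wp'^2=z^2$ and $\varpi^4\wp''=mz$. The sign of $\wp'$ is fixed by its leading term $\zeta-\bar\zeta=z/w^3+O(z^2)$. This proves \eqref{eq:change}.

We now compute $\dd u\wedge\dd(\varpi^4E_4)\wedge\dd(\varpi^6E_6)$ in two ways, ignoring non-zero numerical factors. By (1), it equals $z^2\,\dd u\wedge\dd m\wedge\dd z$, that is, $z^2\varpi\,\dd x\wedge\dd m\wedge\dd z$. By $u=3\varpi^2\wp$ and the identity
$$3E_6\,q\partial_qE_4-2E_4\,q\partial_qE_6=1728\,\eta^{24},$$
it also equals $\varpi^{12}\wp'\eta^{24}\,\dd\log\zeta\wedge\dd\log\varpi\wedge\dd\log q$. By \eqref{eq:change}, we may replace $\dd\log\varpi$ by $\dd\log m$ in this last form. Cancelling $\dd m$ and setting $m=1$ gives \eqref{eq:jac} up to a constant. The constant is $1$, since to leading order $x=\bar\zeta/(\zeta+\bar\zeta)$ and $\wp''=\zeta+\bar\zeta$.
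\end{proof}

For the rest of the paper we put
\begin{equation}\label{eq:Phi}
k=d+6,\qquad h=2r+3d+9=\frac{k^2-7}3,\qquad\Phi=\frac{\eta^{27}\sigma^7\psi^h}{\wp''}.
\end{equation}
We denote by $\CT$ the constant term of a Laurent series in the two variables $\zeta$ and $q/\zeta^2$. For $\mu\in\frac12+\ZZ$, let
$$T_\mu=(-1)^{\mu-3/2}\,\CT\bigl(q^{-\mu^2/2}\zeta^{\mu k}\,\Phi\bigr).$$

\begin{proposition}\label{prop:theta}
We have $N_d=(-1)^r\sum_{0<\mu<k/2}T_\mu$.
\end{proposition}
\begin{proof}
Fix $e$, and put $\mu=e+\frac32$ and $\beta=k-\mu=\delta-e+\frac32$. We compute $J_e$ by localization for the torus of $\PP^2$, as in \cite[\S4]{GNY}.

Since $\chi(\OO(j))=\frac12(j+\frac32)^2-\frac18$, the term $n_1=n_2=0$ is
$$(-1)^{r+e}\,x^{1/8-\mu^2/2}\,y^{1/8-\beta^2/2}\,w^{(\beta-\mu)^2+2}.$$
The sign is $(-1)^{\chi(\OO(2e-\delta))}$.

The quotient of $J_e$ by this term is the non-equivariant limit of a product of three copies of $\Zc$, one for each fixed point of $\PP^2$. In them, $x$ and $y$ are shifted by the equivariant classes $c_1(\OO(e))+\frac12c_1(\PP^2)$ and $c_1(\OO(\delta-e))+\frac12c_1(\PP^2)$, which have degrees $\mu$ and $\beta$. The sum of the three logarithms is an integral over $\PP^2$, by the localization formula. As $c_2=3$ and $(c_1^2-2c_2)/3=1$, the quotient is
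$$\exp\bigl(\tfrac12\mu^2F_{xx}+\mu\beta F_{xy}+\tfrac12\beta^2F_{yy}+3A+B\bigr).$$

We have $e(\delta-e)=\mu\beta-\frac32k+\frac94$ and $2\mu\beta=k^2-\mu^2-\beta^2$. Using Theorem \ref{th:GNY}(3) and then \eqref{eq:change}, we obtain
\begin{align*}
(-1)^{r+e}z^{e(\delta-e)-r}J_e
&=\bar\zeta^{-\mu^2/2}\,\zeta^{-\beta^2/2}\,\bigl(zw^{-2}\exp F_{xy}\bigr)^{k^2/2}\,z^{2-r-3k/2}\,\varpi^3\eta^3\\
&=q^{-\mu^2/2}\zeta^{\mu k}\,\eta^3\sigma^{k^2}z^{h+1}\varpi^{3-k^2}\\
&=q^{-\mu^2/2}\zeta^{\mu k}\,\eta^3\sigma^{k^2}\wp'^{\,h+1}/\varpi.
\end{align*}
The fractional powers of $x,y,z,w$ in this calculation are formal, and they cancel.

On $m=1$ we have $\varpi=\wp'/\wp''$. Multiplying by \eqref{eq:jac} and using $\sigma^{k^2}\wp'^{\,h}=\sigma^7\psi^h$, we get $q^{-\mu^2/2}\zeta^{\mu k}\Phi\,\dd\log q\wedge\dd\log\zeta$. Moreover, $q/\zeta^2$ and $\zeta$ are equal to $x$ and $z$ times units of $\QQ[[x,z]]$. Such a change of variables preserves the double residue. So the term $e$ of Proposition \ref{prop:loc} is $(-1)^rT_\mu$.

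Finally $T_{1/2}=0$, because $q^{-1/8}\Phi$ contains only positive powers of $q$.
\end{proof}

\section{The number of decompositions of a ternary form}\label{sec:asym}

We now regard $\Phi$ as a meromorphic function of $(v,\tau)$. Put $L=-\log|q|$ and $\ell=-\log|\zeta|$. The group $\GG=\ZZ^2\rtimes SL_2(\ZZ)$ acts on the pairs $(v,\tau)$. A fundamental domain is obtained by taking $\tau$ in the usual modular domain, $\operatorname{Re}v$ modulo $1$, and $0\le\ell\le L/2$.

For $\mu\in\frac12+\ZZ$ we define
$$
\omega_\mu=(-1)^{\mu-3/2}q^{-\mu^2/2}\zeta^{\mu k}\Phi\,\dd v\wedge\dd\tau,\qquad
\gamma_\mu=\sqrt L\Bigl(\frac{k\ell}L-\mu\Bigr),\qquad
\Omega=\sum_\mu\omega_\mu\wedge\frac{\exp(-\gamma_\mu^2)}{\sqrt\pi}\,\dd\gamma_\mu.
$$
Sizes are measured by
$$\|\sigma\|=|\sigma|\exp\Bigl(-\frac{\ell^2}{2L}\Bigr),\qquad\|\psi\|=|\psi|\exp\Bigl(-\frac{3\ell^2}{2L}\Bigr),\qquad\|\Phi\|=\frac{|\eta|^{27}\|\sigma\|^7\|\psi\|^h}{|\wp''|}.$$
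The function $\|\psi\|$ is $\GG$-invariant, as $\psi$ is a Jacobi form of weight $0$ and index $3/2$. Since $3h+7=k^2$, we have
\begin{equation}\label{eq:norm}
|q^{-\mu^2/2}\zeta^{\mu k}\Phi|=\|\Phi\|\exp(\gamma_\mu^2/2).
\end{equation}

\begin{lemma}\label{lem:inv}
The curve $\Gamma=\{\wp''=0\}$ is smooth. The form $\Omega$ is $\GG$-invariant, is closed outside $\Gamma$, and has at most a simple pole along $\Gamma$.
\end{lemma}
\begin{proof}
On $\Gamma$ we have $\wp'\neq0$, since the cubic in \eqref{eq:wp} has simple roots. If $\wp'''=12\wp\wp'$ vanishes at a point of $\Gamma$, then $\wp=E_4=0$ there, and $\partial_\tau\wp''=-\partial_\tau E_4/24\ne0$. So $\wp''$ has non-zero differential along $\Gamma$.

The functions $\sigma$ and $\psi$ are holomorphic, each term of $\Omega$ is closed, and the series converges locally uniformly by \eqref{eq:norm}. It remains to prove invariance.

Zwegers' function is
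$$R(v;\tau)=\sum_\mu\Bigl(\operatorname{sgn}\mu-\operatorname{erf}\bigl(\sqrt L(\mu+\ell/L)\bigr)\Bigr)(-1)^{\mu-1/2}q^{-\mu^2/2}\zeta^{-\mu}.$$
It is even in $v$. Up to holomorphic terms, it transforms like $1/(\eta^3\sigma)$ with the weight raised by one \cite[Propositions 1.9 and 1.10]{Zw}. Therefore $\eta^3\sigma\,\bar\partial R$ is invariant under lattice translations and is modular of weight one.

Up to a constant factor,
$$\Omega=\frac{\Phi}{\eta^3\sigma(kv)}\;\dd v\wedge\dd\tau\wedge\eta^3\sigma(kv)\,\bar\partial\bigl(R(kv;\tau)\bigr).$$
The first factor is $\eta^{24}\wp'^{\,h}/\wp''$ divided by the division function $\sigma(kv)/\sigma(v)^{k^2}$. It is elliptic in $v$, of weight $12+3h-4-(k^2-1)=2$. Since $\dd v\wedge\dd\tau$ has weight $-3$, the total weight is zero.
\end{proof}

Let $\zeta_0=\sqrt3-2$ be the root of $1+4\zeta+\zeta^2$ in the unit disc. For each $\tau$, the function $\wp''$ has two zeros up to sign and periods. By \eqref{eq:wp2}, the curve $\Gamma/\GG$ has two ends as $L\to\infty$. On the first, $\zeta=\zeta_0+O(q)$ is a holomorphic function of $q$. On the second, $q/\zeta^2\to-1$.

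\begin{proposition}\label{prop:stokes}
We have $N_d=2\pi\lim_{Y\to\infty}\bigl|\int_{(\Gamma/\GG)\cap\{L\le Y\}}\Res\Omega\bigr|$.
\end{proposition}
\begin{proof}
Apply Stokes' theorem to the part $L\le Y$ of the quotient by $\GG$, with a thin tube around $\Gamma$ removed. In the limit, the integral of $\Omega$ over the boundary $L=Y$ is $\pm2\pi i$ times the integral in the statement. We compute this boundary integral as $Y\to\infty$, with $d$ fixed. Note that $\sum_\mu\exp(-\gamma_\mu^2/2)=O(1)$.

Choose $C$ so large that the expansion of $\Phi$ in $\zeta$ and $q/\zeta^2$ converges for $C\le\ell\le L/2-C$. For $0\le \ell\le C$, we have $\|\Phi\|=O(|q|^{9/8}/|\wp''|)$. For $L/2-C\le\ell\le L/2$, we have
\begin{equation}\label{eq:half}
\|\sigma\|=O(|q|^{-1/8}),\qquad\|\psi\|=O(|q|^{1/8}),\qquad\wp''=\zeta\bigl(1+q/\zeta^2+o(1)\bigr),
\end{equation}
so that $\|\Phi\|=O(|q|^{(h-2)/8}|\zeta/\wp''|)$. In both ranges the denominator converges to a function with simple zeros, so its reciprocal has bounded integral. By \eqref{eq:norm}, these two ranges contribute $o(1)$.

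In the middle range, integrating $\omega_\mu$ over $\operatorname{Re}v$ and $\operatorname{Re}\tau$ gives $T_\mu$. The contribution of $\mu$ is thus $T_\mu$ times the Gaussian measure of the interval described by $\gamma_\mu$. For $0<\mu<k/2$, this measure tends to $1$.

For any other $\mu$, the interval does not contain $0$. Let $\gamma$ be its endpoint nearest to $0$. The measure is at most $\exp(-\gamma^2)$. Estimating $T_\mu$ on the torus at this endpoint gives $|T_\mu|\le o(1)\exp(\gamma^2/2)$, uniformly in $\mu$. These terms therefore sum to $o(1)$.

The boundary integral thus tends to $\pm\sum_{0<\mu<k/2}T_\mu$, which is $\pm N_d$ by Proposition \ref{prop:theta}.
\end{proof}

\begin{theorem}\label{th:B}
There is $c>0$ such that, for $d$ not divisible by $3$ and $r=(d+1)(d+2)/6$,
$$N(2,d)=3^5\cdot2^r\,(\sqrt3-1)^{3d+18}\,\bigl(1+O(\exp(-cd))\bigr).$$
\end{theorem}
\begin{proof}
All constants in this proof are independent of $d$, and $c>0$ may change from line to line. Put $\ell_0=-\log|\zeta_0|=1.316\ldots$ and
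$$\mathcal M=2^{h/2}\exp(-3k\ell_0/2)\ge2^{h/2}\exp(-2k).$$
We have $(1+\zeta_0)^2=-2\zeta_0$. On the first end, therefore,
\begin{equation}\label{eq:cusp}
|\psi|=\sqrt2\,(1+O(|q|)),\qquad\ell=\ell_0+O(|q|).
\end{equation}
By \eqref{eq:half} and \eqref{eq:cusp}, we can fix a large $L_0$ such that, for $L\ge L_0$, we have $\|\psi\|\le\sqrt2\exp(-1/L)$ on the first end and $\|\psi\|\le|q|^{1/16}$ on the second.

We divide the integral of Proposition \ref{prop:stokes} into four parts. In estimating them we use \eqref{eq:norm} and the formula $\dd\gamma_\mu=\gamma_\mu\,\dd L/(2L)+k\sqrt L\,\dd(\ell/L)$.

\emph{The compact part $L\le L_0$.} By Lemma \ref{lem:bound} in the appendix, $\|\psi\|\le\sqrt2\exp(-c)$ on this part. The residue of $\dd v\wedge\dd\tau/\wp''$ is a holomorphic form on $\Gamma$, by Lemma \ref{lem:inv}. The contribution is $O(k\,2^{h/2}\exp(-ch))$.

\emph{The second end.} By \eqref{eq:half}, the integrand is $O(k\sqrt L\,|q|^{h/16-1/4})$. The contribution is $O(k)$.

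\emph{The first end, for $L_0\le L\le k/10$.} The contribution is $O(k^3\,2^{h/2}\exp(-10h/k))$.

Since $h=(k^2-7)/3$, these three contributions are $O(\mathcal M\exp(-ck))$.

\emph{The first end, for $L\ge k/10$.} Here $h|q|$ is exponentially small. We have the identity
$$\frac{k^2\ell^2}{2L}+\frac{9L}8=\frac{3k\ell}2+\frac{\gamma_{3/2}^2}2.$$
With \eqref{eq:norm} and \eqref{eq:cusp}, it shows that the term $\mu$ of the integrand is
$$O\Bigl(\mathcal M\,(k+|\mu|)\exp\bigl(-\tfrac12(\gamma_{3/2}^2+\gamma_\mu^2)\bigr)\Bigr).$$
Moreover $\gamma_{3/2}^2+\gamma_\mu^2\ge L(\mu-\frac32)^2/2$. Hence the terms with $\mu\ne\frac32$ contribute $O(\mathcal M\exp(-ck))$ in total.

For $\mu=\frac32$, write $2\pi i\Res\omega_{3/2}=g(q)\,\dd\tau$. The function $g$ is holomorphic at $q=0$, and $g(q)=g(0)(1+O(k^2|q|))$ in our range. By \eqref{eq:wp2} and \eqref{eq:Phi},
$$g(0)=\Res_{\zeta=\zeta_0}\frac{(1+\zeta)^h(1-\zeta)^{11}}{1+4\zeta+\zeta^2}\,\frac{\dd\zeta}{\zeta^{r+1}}.$$
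In particular $|g(0)|$ is a constant multiple of $\mathcal M$. The function $\gamma_{3/2}$ exceeds $c\sqrt k$ at $L=k/10$, and tends to $-\infty$ as $L\to\infty$. By Stokes' theorem,
$$\int\dd\tau\wedge\frac{\exp(-\gamma_{3/2}^2)}{\sqrt\pi}\,\dd\gamma_{3/2}=\pm1+O(\exp(-ck)),$$
and the integral of the absolute value of this form is $O(k^2)$.

Altogether, $N_d=|g(0)|(1+O(\exp(-ck)))$. We finally use
$$1+\zeta_0=\sqrt3-1,\qquad1-\zeta_0=\sqrt3(\sqrt3-1),\qquad|\zeta_0|=\tfrac12(\sqrt3-1)^2,\qquad2\zeta_0+4=2\sqrt3,$$
which give $|g(0)|=3^5\cdot2^r(\sqrt3-1)^{3d+18}$.
\end{proof}

\section{Examples}\label{sec:ex}

The classical cases test the normalizations of Section \ref{sec:theta}, and show the cancellation that Section \ref{sec:asym} has to overcome. Write
$$q^{-9/8}\zeta^{r+3k/2}\Phi=\Psi_0\,(1+q\Psi_1+q^2\Psi_2+\cdots),\qquad\Psi_0=\frac{(1+\zeta)^h(1-\zeta)^{11}}{1+4\zeta+\zeta^2},$$
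where the $\Psi_j$ are Laurent series in $\zeta$. By Proposition \ref{prop:theta}, $N_d$ is the sum over $0\le e<\delta/2$ of the coefficients of $q^{e(e+3)/2}\zeta^{r-ek}$ in this series, with signs $(-1)^{r+e}$. Only the $e$ with $e(\delta-e)\le r$ contribute. The term $e=0$ is Lehn's Segre number.

\subsection{First example}
\EXAMPLE{For quintics, $r=7$ and $h=38$. The coefficient of $\zeta^7$ in $\Psi_0$ is $741$. The term $e=1$ is the coefficient of $\xi^2$ in $(1-\xi)^{38}/(1+\xi)$, where $\xi=q/\zeta^2$. Thus
$$N_5=-741+742=1,$$
which is Hilbert's uniqueness theorem.}

\subsection{Second example}
\EXAMPLE{For septics, $r=12$ and $h=54$. We find
$$\Psi_0=1+39\zeta+735\zeta^2+8889\zeta^3+\dots+11131857\,\zeta^{12}+\cdots,$$
$$\Psi_2=1486\zeta^{-4}-3041\zeta^{-3}+4420\zeta^{-2}-14447\zeta^{-1}+\cdots.$$
The coefficient of $\zeta^{-1}$ in $\Psi_0\Psi_2$ is $11131852$, so
$$N_7=11131857-11131852=5.$$
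For octics, the same calculation gives $N_8=-2519529408+2519529424=16$. These are the numbers of Dixon and Stuart and of Mukai.}

\section{Conclusions and future work}

In any fixed number of variables greater than two, a general form of large perfect degree has a number of minimal decompositions exponential in its rank. For ternary forms, this number is given asymptotically by Theorem \ref{th:B}. By Proposition \ref{prop:degree}, the Hankel extension of \cite{BCMT} then has exponential algebraic degree, and a method which lists all the solutions produces an output of exponential size.

This is not a lower bound on the cost of approximating a single decomposition numerically, and we do not know whether that can be done in polynomial time. Two other questions remain. What is $\kappa_n$ for $n\ge3$? How does $N(n,d)$ grow when $d$ is fixed and $n$ tends to infinity?

\appendix

\section{A bound on the polar curve}

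\begin{lemma}\label{lem:bound}
At every point of $\Gamma$ we have $\|\psi\|<\sqrt2$.
\end{lemma}
\begin{proof}
Put $\epsilon=|q|$ and $t=|\zeta|$. By invariance we may assume that $\epsilon^{1/2}\le t\le1$ and $L\ge\pi\sqrt3>5.44$. Then $\epsilon<0.0044$, and $s=\epsilon^{1/12}<0.636$. We use the product
$$\psi=\zeta^{-1/2}(1+\zeta)\prod_{j\ge1}(1+\zeta q^j)(1+q^j/\zeta)(1-\zeta^2q^{2j-1})(1-q^{2j-1}/\zeta^2).$$

\emph{Case $t\le\epsilon^{1/3}$.} Here $L/3\le\ell\le L/2$, and the product gives
$$\|\psi\|^2\le1.003\,U\exp(\ell-3\ell^2/L),\qquad U=\bigl((1+t)(1+\epsilon/t)(1+\epsilon/t^2)\bigr)^2.$$
For fixed $L$, the function $\log U$ is convex in $\ell$. We bound the concave function $\ell-3\ell^2/L$ by its tangent $L/3-\ell$ on $[L/3,5L/12]$, and by its tangent $3L/4-2\ell$ on $[5L/12,L/2]$. The resulting bound is largest at one of the three endpoints. Without the factor $1.003$, its values there are
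$$(1+s^4)^4(1+s^8)^2<1.94,\qquad s\bigl((1+s^5)(1+s^7)(1+s^2)\bigr)^2<1.67,\qquad4s^3(1+s^6)^4<1.34.$$
Hence $\|\psi\|^2<2$.

\emph{Case $t\ge\epsilon^{1/3}$.} Put $X=\zeta+1/\zeta$. The first term of \eqref{eq:wp2} is $(X+4)/(X-2)^2$. Since $\epsilon/t<0.0268$, the sum in \eqref{eq:wp2} has modulus at most $1.25\,\epsilon(1+t^2)/t$. On $\Gamma$ we thus have
$$|X+4|\le1.25\,\epsilon\,(1+t)^4(1+t^2)/t^3.$$
If $t\ge\frac12$, the left side is at least $1.5$ and the right side is less than $1.41$. So $t<\frac12$.

Now $|\zeta^{-1/2}(1+\zeta)|^2=|X+2|\le2+|X+4|$, and the product gives
$$\log\frac{\|\psi\|^2}2\le\frac{\epsilon K(t)}{t^3}-\frac{3\ell^2}L,\qquad K(t)=0.625(1+t)^4(1+t^2)+2.01(t+t^2+t^4+t^5).$$
We must show that $L\epsilon K(t)/(t^3\ell^2)<3$. For fixed $L$ this quantity is log-convex in $\ell$, so it suffices to check the two endpoints. At $t=\epsilon^{1/3}$ it is at most $9K(0.164)/5.44<2.6$. At $t=\frac12$ it is at most $0.024\cdot8K(\frac12)/(\log2)^2<2.3$, since $L\epsilon<0.024$.
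\end{proof}

\end{document}
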